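\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\Act}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\II}{\mathcal I}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bV}{\mathbf V}
\newcommand{\ep}{\varepsilon}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ord}{ord}

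\title{The Bouligand Subdifferential for Total Variation-Based Variational Inequalities without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Bouligand subdifferential of the solution mapping of variational inequalities with a discrete isotropic total variation term, at every control and for every discrete gradient. Its elements are exactly the solution operators of a family of linear systems indexed by polynomial paths of bounded degree. This corrects and extends a characterization by De los Reyes in terms of splittings of the biactive set, which fails already for centered differences. A rank formula decides when splittings suffice. When they do not, the subdifferential contains a continuum, which we compute in closed form if every splitting can be realized. Finally, we show that exponential degrees are unavoidable, that every compact semialgebraic set occurs inside such a subdifferential, and that the membership problem is complete for the existential theory of the reals.
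\end{abstract}

\section{Introduction}
This paper deals with generalized derivatives of the solution mapping $S$ of a variational inequality (VI) of the second kind whose nonsmooth term is a sum of Euclidean norms. Discrete total variation models in imaging and viscoplasticity have this form. In the optimal control of such models, the Bouligand subdifferential $\partial_BS(u)$ supplies the adjoint equations and the subgradients used by trust-region methods.

Exact descriptions of $\partial_BS(u)$ are available for polyhedral terms such as the $\ell_1$-norm \cite{CDM}, also under an affine constraint \cite{LLT}. For the fused and the sparse group lasso, computable substitutes are used in \cite{LST,ZZST}. Derivatives outside a negligible set are known for general group penalties \cite{VDFPD}, and graphical derivatives for second-order cone constraints are known without nondegeneracy \cite{HMS}. Limits of derivatives are harder to compute. They correspond to the quadratic bundles of Rockafellar \cite{Roc}. The recent exact chain rule of Gfrerer and Outrata for these limiting objects \cite[Proposition~3.8]{GO} requires a surjective inner derivative, or else a qualification condition and an outer bundle with a single element. A discrete gradient is usually not surjective, and at a biactive index the outer bundle has more than one element.

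The closest work is that of De los Reyes \cite{DLR}. Theorems 3.1 and 3.3 there assert that, for an injective discrete gradient, $\partial_BS(u)$ consists of one matrix for each splitting of the biactive set. A description of the same type for a parameter learning problem appears in \cite{DV}. We show that both inclusions asserted in \cite{DLR} can fail, even if the dual variable is unique, and we replace them by a characterization that always holds.

Our contributions are the following.
\begin{itemize}
\item[i)] We characterize $\partial_BS(u)$ through finite linear systems, with no assumption on the discrete gradient, the control or the dual variable (Theorem~\ref{thm:main}). The systems are indexed by polynomial paths, and in degree one they have the form given in \cite{DLR}.
\item[ii)] We identify the realizable splittings by linear programming. A combinatorial rank condition is necessary and sufficient for them to exhaust $\partial_BS(u)$ (Corollary~\ref{cor:finite}).
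\item[iii)] If all splittings are realizable, we obtain a closed formula (Theorem~\ref{thm:closed}). For centered differences, the discretization used in \cite{DLR}, it gives a four-parameter family at a point where \cite{DLR} predicts sixteen matrices.
\item[iv)] We prove that the degree of the paths must grow exponentially with the dimension, that the subdifferentials encode arbitrary compact semialgebraic sets, and that membership is $\exists\R$-complete (Proposition~\ref{prop:degree} and Theorem~\ref{thm:universal}).
\end{itemize}

Section~2 describes the derivatives of $S$ near a given control. The characterization is proved in Section~3. Section~4 treats splittings and contains the counterexamples, and Section~5 establishes the lower bounds.

\section{Derivatives of the VI solution mapping}
Let $A\in\R^{n\times n}$ be symmetric positive definite and let $K_1,\dots,K_m\in\R^{d\times n}$ be arbitrary. We write $\K v=(K_jv)_j$ and $\K^*q=\sum_jK_j^\top q_j$, and $\psi=|\cdot|$ is the Euclidean norm. For $u\in\R^n$, let $y=S(u)$ be the unique solution of
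\begin{equation}\label{eq:vi}
\dual{Ay}{v-y}+\sum_{j=1}^m\big(|K_jv|-|K_jy|\big)\ge\dual{u}{v-y}\qquad\forall v\in\R^n.
\end{equation}
Equivalently, there is a \emph{slack variable} $q\in(\R^d)^m$ with
\begin{equation}\label{eq:slack}
Ay+\K^*q=u,\qquad \dual{q_j}{K_jy}=|K_jy|,\qquad |q_j|\le1\qquad(j=1,\dots,m).
\end{equation}
The mapping $S$ is Lipschitz. If $D_S$ is its set of differentiability points, then $\partial_BS(u)$ is the set of limits of $S'(u_k)$ with $D_S\ni u_k\to u$, and $\partial S(u)=\conv\partial_BS(u)$ is the Clarke Jacobian. We put
\[
\II=\{j:K_jy\ne0\},\qquad \Act=\{j:K_jy=0\},\qquad L(y)=A+\sum_{j\in\II}K_j^\top\psi''(K_jy)K_j .
\]

We use the following result of \cite[Lemma~2.2, Theorem~2.7]{DLR}, whose proof does not need the injectivity of $\K$ assumed there. The directional derivative $S'(u;h)$ exists and, for any slack variable $q$, it minimizes $\frac12\dual{L(y)w}{w}-\dual hw$ over the cone
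\[
\mathcal K=\{w: K_jw=0\text{ if }|q_j|<1,\ \ K_jw\in\R_+q_j\text{ if }j\in\Act\text{ and }|q_j|=1\}.
\]
We call $u$ \emph{strictly complementary} if some slack variable has $|q_j|<1$ for all $j\in\Act$.

\begin{lemma}\label{lem:diff}
Strictly complementary points belong to $D_S$. For every $u\in D_S$, the vector $S'(u)h$ minimizes $\frac12\dual{L(y)w}{w}-\dual hw$ over $\{w:K_jw=0\ \forall j\in\Act\}$.
\end{lemma}
\begin{proof}
Under strict complementarity $\mathcal K$ is a subspace. Then $S'(u;\cdot)$ is linear, and the Lipschitz mapping $S$ is differentiable at $u$. In general $S'(u;L(y)w)=w$ for $w\in\mathcal K$, so $\mathcal K$ is the range of $S'(u;\cdot)$. For $u\in D_S$ this gives $\mathcal K=\mathcal K\cap(-\mathcal K)$, which is the stated subspace.
\end{proof}

From now on $u$ is fixed, $y=S(u)$ and $L=L(y)$. Let $\Act_s$ be the set of indices $j$ for which \emph{some} slack variable has $|q_j|<1$, and define the \emph{biactive set} by $\BB=\Act\setminus\Act_s$. Slack variables form a convex set. By averaging, we can therefore fix one, denoted by $q$, with $|q_j|<1$ for all $j\in\Act_s$. If two slack variables differ at $j$, their midpoint shows that $j\in\Act_s$. Hence all of them agree on $\II\cup\BB$.

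\begin{lemma}\label{lem:ident}
Let $u_k\to u$ and let $q^k$ be slack variables for $u_k$. Then $q_j^k\to q_j$ for $j\in\BB$, and $K_jS(u_k)=0$ for $j\in\Act_s$ and all large $k$.
\end{lemma}
\begin{proof}
It suffices to consider subsequences with $q^k\to\tilde q$. The limit is a slack variable for $u$, so $\tilde q_j=q_j$ outside $\Act_s$. Put $\hat q^k=q^k+q-\tilde q$. For large $k$ we have $|\hat q^k_j|\le1$ for all $j$, with strict inequality on $\Act_s$. Since $\K^*\hat q^k=\K^*q^k$,
\[
\sum_j\dual{\hat q_j^k}{K_jS(u_k)}=\sum_j|K_jS(u_k)|.
\]
This forces $K_jS(u_k)=0$ on $\Act_s$.
\end{proof}

For $j\in\BB$ we separate the components of $K_jv$ along and across the unit vector $q_j$:
\[
a_j(v)=\dual{q_j}{K_jv},\qquad b_j(v)=K_jv-a_j(v)q_j.
\]
With $J\subset\BB$ we associate
\begin{align*}
W_J&=\{v:K_jv=0\ \forall j\in\Act\setminus J\},\\
V_J&=\{v\in W_J:b_j(v)=0\ \forall j\in J\},\\
C_J&=\{v\in W_J:a_j(v)>0\ \forall j\in J\}.
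\end{align*}
For $v\in C_J$ we define the \emph{slopes} $\sigma_j(v)=b_j(v)/a_j(v)$, $j\in J$, and let $\rho(v)$ be the largest of the numbers $|v|$ and $|\sigma_j(v)|$. For $w\in W_J$ we put
\[
(R_vw)_j=b_j(w)-a_j(w)\sigma_j(v)\quad(j\in J),\qquad H_v(w)=\sum_{j\in J}\frac{|(R_vw)_j|^2}{a_j(v)}.
\]
The set $J$ is called \emph{admissible} if $C_J^\ep=\{v\in C_J:\rho(v)<\ep\}$ is nonempty for every $\ep>0$. Each $C_J^\ep$ is convex and open in $W_J$.

Given a positive semidefinite quadratic form $Q$ on a subspace $V$, let $G[V,Q]h$ be the maximizer in
\begin{equation}\label{eq:G}
\dual{h}{G[V,Q]h}=\max_{w\in V}\ \big\{2\dual hw-\dual{Lw}{w}-Q(w)\big\}.
\end{equation}
The matrix $G[V,Q]$ is symmetric, has range $V$, determines $Q$, and satisfies $0\preceq G[V,Q]\preceq L^{-1}$. We abbreviate
\[
G_J=G[V_J,0],\qquad G_v=G[W_J,H_v]\quad(v\in C_J),\qquad \Gamma_J=\bigcap_{\ep>0}\cl\{G_v:v\in C_J^\ep\}.
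\]
In this notation, with $J$ in the role of the set $\BB_1$ of \cite{DLR}, the characterization asserted there reads
\begin{equation}\label{eq:old}
\partial_BS(u)=\{G_J:J\subset\BB\}.
\end{equation}

\begin{proposition}\label{prop:red}
The set $\partial_BS(u)$ is the union of the sets $\Gamma_J$ with $J$ admissible. Each of these is nonempty, compact and connected. Every element of $\partial_BS(u)$ is a limit of derivatives at strictly complementary points tending to $u$.
\end{proposition}
\begin{proof}
Let $v\in C_J$, $j\in J$ and $\sigma=\sigma_j(v)$, so that $K_jv=a_j(v)(q_j+\sigma)$. The vector $e=(R_vw)_j$ is orthogonal to $q_j$ and differs from $K_jw$ by a multiple of $K_jv$. Therefore
\[
\dual{\psi''(K_jv)K_jw}{K_jw}=\frac{1}{a_j(v)\sqrt{1+|\sigma|^2}}\Big(|e|^2-\frac{\dual e\sigma^2}{1+|\sigma|^2}\Big).
\]
For small $v$ the inactive set of $y+v$ is $\II\cup J$. Hence, as $\rho(v)\to0$,
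\[
\dual{L(y+v)w}{w}=(1+o(1))\big(\dual{Lw}{w}+H_v(w)\big)\qquad\text{uniformly in }w\in W_J.
\]
By Lemma~\ref{lem:diff} and \eqref{eq:G}, it follows that
\begin{equation}\label{eq:compare}
S'(u_k)-G_{v_k}\to0\quad\text{if }u_k\in D_S,\ v_k=S(u_k)-y\in C_J\text{ and }\rho(v_k)\to0.
\end{equation}

Let $D_S\ni u_k\to u$, $S'(u_k)\to G$ and $v_k=S(u_k)-y$. Along a subsequence, $J=\{j\in\BB:K_jv_k\ne0\}$ is constant. Lemma~\ref{lem:ident} gives $v_k\in W_J$ for large $k$ and $K_jv_k/|K_jv_k|\to q_j$ for $j\in J$. Thus $v_k\in C_J$ eventually and $\rho(v_k)\to0$. So $J$ is admissible, and $G\in\Gamma_J$ by \eqref{eq:compare}.

Conversely, let $v_k\in C_J$, $\rho(v_k)\to0$ and $G_{v_k}\to G$. Put $y_k=y+v_k$. Define $q^k_j=K_jy_k/|K_jy_k|$ on $\II\cup J$ and $q_j^k=(1-1/k)q_j$ elsewhere. Then $u_k=Ay_k+\K^*q^k$ tends to $u$, satisfies $S(u_k)=y_k$, and is strictly complementary. By \eqref{eq:compare}, $G\in\partial_BS(u)$.

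Finally, $v\mapsto G_v$ is continuous and bounded on $C_J$. Hence $\Gamma_J$ is a nested intersection of nonempty compact connected sets.
\end{proof}

\begin{lemma}\label{lem:limits}
Let $v_k\in C_J$ and $\rho(v_k)\to0$.
\begin{itemize}
\item[(a)] If $G_{v_k}\to G$, then $H_{v_k}(G_{v_k}h)\to\dual{h-LGh}{Gh}$ for every $h$. Moreover, $\range G\subset V_J$, and $H_{v_k}(w)\to\infty$ for every $w\in W_J\setminus\range G$.
\item[(b)] If the subspaces $\ker R_{v_k}$ converge to $U$, then $G[U,0]\in\Gamma_J$. If also $G_{v_k}\to G$, then $GLw=w$ for all $w\in U$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $w_k=G_{v_k}h$, optimality gives $H_{v_k}(w_k)=\dual{h-Lw_k}{w_k}$, which proves the first claim. Since $a_j(v_k)\to0$, we get $R_{v_k}w_k\to0$, and so $b_j(Gh)=0$ for $j\in J$. For $h\in\ker G$, formula \eqref{eq:G} yields $\liminf H_{v_k}(w)\ge2\dual hw-\dual{Lw}{w}$. If $w\notin\range G$, the right-hand side is unbounded in $h\in\ker G$.

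(b) For $0<s\le1$ we have $H_{sv}=H_v/s$ and $\rho(sv)\le\rho(v)$. Convergence of the quadratic penalty method gives $G_{sv}\to G[\ker R_v,0]$ as $s\searrow0$. A diagonal sequence then shows $G[U,0]\in\Gamma_J$. The last claim follows from $G_vLw=w$ for $w\in\ker R_v$.
\end{proof}

\section{Bouligand subdifferential}
We now replace the limits in Proposition~\ref{prop:red} by linear systems.

\begin{definition}
A \emph{path of degree at most $N$} is a tuple $\bv=(v^1,\dots,v^N)$ of vectors in $W_\BB$ with the following property. For each $j\in\BB$, either all of $K_jv^1,\dots,K_jv^N$ vanish, or the first nonzero one has the form
\[
K_jv^{\nu_j}=r_jq_j,\qquad r_j>0.
\]
The indices of the second kind form the \emph{support} $J$ of $\bv$. We identify $\bv$ with the polynomial $\sum_kt^kv^k$.
\end{definition}

Put $[v,w]_j=a_j(v)b_j(w)-a_j(w)b_j(v)$. Given a path with support $J$, define for $\bw=(w^0,\dots,w^N)\in W_J^{N+1}$
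\[
D_{j,\ell}\bw=\sum_{k+i=\ell}[v^k,w^i]_j,\qquad
\bV=\big\{\bw:D_{j,\ell}\bw=0\ \text{ for all }j\in J,\ \ell<\tfrac32\nu_j\big\}.
\]
Let $D_j=D_{j,3\nu_j/2}$ if $\nu_j$ is even, and $D_j=0$ otherwise. The system associated with $\bv$ and $h\in\R^n$ is: find $\boldsymbol\eta=(\eta^0,\dots,\eta^N)\in\bV$ such that
\begin{equation}\label{eq:system}
\dual{L\eta^0}{w^0}+\sum_{j\in J}r_j^{-3}\dual{D_j\boldsymbol\eta}{D_j\bw}=\dual{h}{w^0}\qquad\forall\bw\in\bV.
\end{equation}

\begin{theorem}\label{thm:main}
For every path $\bv$ and every $h$, system \eqref{eq:system} is solvable and determines $\eta^0=:G(\bv)h$ uniquely. There is an absolute constant $c$ such that, for all $A$, $\K$, $u$ and all $N\ge(c\,mn)^{4n+7}$,
\[
\partial_BS(u)=\{G(\bv):\bv\text{ is a path of degree at most }N\}.
\]
More precisely, the paths with support $J$ give exactly the elements of $\Gamma_J$.
\end{theorem}

The proof rests on the following lemma.

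\begin{lemma}\label{lem:arc}
Let $\bv$ be a path of degree at most $N$ with support $J$. Let $v(t)\in W_J$ be real analytic near $0$ and have $\bv$ as its Taylor polynomial of order $N$. Assume that $v$ equals this polynomial, or that $N\ge\frac32\nu_j$ for all $j\in J$. Then \eqref{eq:system} is solvable, $\eta^0$ is unique, and $G_{v(t)}h\to\eta^0$ as $t\searrow0$.
\end{lemma}
\begin{proof}
We have $a_j(v(t))=r_jt^{\nu_j}(1+O(t))$, so $v(t)\in C_J$ for small $t>0$. The vector $\eta(t)=G_{v(t)}h$ minimizes over $W_J$ the function
\[
E_t(w)=\dual{Lw}{w}-2\dual hw+\sum_{j\in J}\frac{|[v(t),w]_j|^2}{a_j(v(t))^3}.
\]
By Cramer's rule, $\eta(t)$ is meromorphic near $0$. It is bounded for $t>0$, and hence analytic at $0$.

Let $w(t)\in W_J$ be any analytic curve, and let $\bw$ consist of its Taylor coefficients of orders $0,\dots,N$. For $\ell\le\frac32\nu_j$, the coefficient of $t^\ell$ in $[v(t),w(t)]_j$ involves only coefficients of $v$ of order between $\nu_j$ and $\frac32\nu_j$, and coefficients of $w$ of order at most $\nu_j/2$. By our assumption it equals $D_{j,\ell}\bw$. Consequently $E_t(w(t))\to+\infty$ if $\bw\notin\bV$, whereas for $\bw\in\bV$
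\[
E_t(w(t))\to E(\bw):=\dual{Lw^0}{w^0}-2\dual h{w^0}+\sum_{j\in J}r_j^{-3}|D_j\bw|^2.
\]
Since $E_t(\eta(t))\le0$, the coefficient tuple $\boldsymbol\eta$ of $\eta(t)$ belongs to $\bV$. For $\bw\in\bV$, letting $t\searrow0$ in $E_t(\eta(t))\le E_t(\sum_it^iw^i)$ gives $E(\boldsymbol\eta)\le E(\bw)$. Thus $\boldsymbol\eta$ minimizes $E$ on $\bV$ and solves \eqref{eq:system}. Testing the difference of two solutions with itself shows that $\eta^0$ is unique.
\end{proof}

We also need the quantitative curve selection lemma of Basu and Roy \cite[Theorem~4]{BR}. Let $X\subset\R^k$ be a semialgebraic set described by polynomials of degree at most $\delta$, and let $x\in\cl X$. Then there is a continuous semialgebraic curve $\varphi:[0,t_0)\to\R^k$ with $\varphi(0)=x$ and $\varphi((0,t_0))\subset X$ whose image has a Zariski closure of degree $O(\delta)^{4k+3}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
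A path with support $J$ satisfies $v(t)\in C_J$ and $\rho(v(t))\to0$ as $t\searrow0$. Thus $J$ is admissible, and Lemma~\ref{lem:arc} shows that $G(\bv)$ is well defined and belongs to $\Gamma_J$. By Proposition~\ref{prop:red}, it remains to represent an arbitrary $G\in\Gamma_J$. If $J=\emptyset$, then $G=G_\emptyset$ and the zero path does so. Otherwise, the origin lies in the closure of
\[
X=\Big\{(v,s)\in C_J\times\R:\ |v|^2+\sum_{j\in J}|\sigma_j(v)|^2+\|G_v-G\|_F^2<s\Big\}.
\]
Let $p(v)=\prod_{j\in J}a_j(v)^3$. In an orthonormal basis of $W_J$, the matrix $M(v)$ of the form $p(v)(\dual{L\cdot}{\cdot}+H_v)$ has polynomial entries of degree at most $3m$. On $W_J$ we have $G_v=p(v)M(v)^{-1}$, and $G_v$ vanishes on $W_J^\perp$. Multiplying the inequality in $X$ by $(\det M)^2\prod_ja_j^2$, we see that $X$ is described by polynomials of degree at most $10mn$ in at most $n+1$ variables. Curve selection gives a curve in $X$ that tends to the origin and has a Zariski closure of degree $\Delta\le(c'mn)^{4n+7}$, with $c'$ absolute.

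Along this curve, $s$ is positive and semialgebraic and tends to zero. It is therefore strictly monotone near the origin and can serve as the parameter. Then $v$ is a convergent real Puiseux series in $s$. Let $\lambda$ be the least common denominator of its exponents and substitute $s=t^\lambda$. We obtain an analytic curve with
\[
v(0)=0,\qquad v(t)\in C_J,\qquad \sigma_j(v(t))\to0,\qquad G_{v(t)}\to G\qquad(t\searrow0).
\]
In particular, $K_jv(t)=t^{\nu_j}(r_jq_j+O(t))$ with $r_j>0$ for each $j\in J$.

By the minimality of $\lambda$, the map $t\mapsto(v(t),t^\lambda)$ is injective on a small complex disc. Its image lies in an irreducible algebraic curve of degree at most $\Delta$, on which $a_j$ is not constant. For small $\ep\ne0$, the equation $a_j(v(t))=\ep$ has $\nu_j$ distinct solutions in the disc. The hyperplane $\{a_j=\ep\}$ thus meets that curve in at least $\nu_j$ points, so $\nu_j\le\Delta$.

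Consequently, for $N\ge\frac32\Delta$, the Taylor polynomial $\bv$ of order $N$ is a path with support $J$. Lemma~\ref{lem:arc} gives $G(\bv)=G$.
\end{proof}

\begin{remark}
For $N=1$, the definition of $\bV$ reduces to $w^0\in V_J$ and all $D_j$ vanish. So \eqref{eq:system} becomes the system of \cite[Theorem~3.1]{DLR}. The limit passage in the proof of that theorem treats a vector parallel to $q_j$ as if it were parallel to $K_jS(u_k)$. The discrepancy tends to zero, but it is divided by $|K_jS(u_k)|$. The remaining constraints in $\bV$ and the sum in \eqref{eq:system} account for this contribution.
\end{remark}

System \eqref{eq:system} also serves as an exact adjoint equation.

\begin{corollary}
Let $\bv$ range over the paths in Theorem~\ref{thm:main}. Then $\partial S(u)=\conv\{G(\bv)\}$. If $\Phi$ is continuously differentiable, the Clarke subdifferential of $f=\Phi(S(\cdot),\cdot)$ is
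\[
\partial f(u)=\nabla_u\Phi(y,u)+\conv\{G(\bv)\nabla_y\Phi(y,u)\}.
\]
\end{corollary}
\begin{proof}
Clarke's chain rule holds with equality for a continuously differentiable outer function \cite[Theorem~2.6.6]{Cla}, and the matrices $G(\bv)$ are symmetric.
\end{proof}

\section{Splittings of the biactive set}
In this section we determine the range of validity of \eqref{eq:old}. We begin with a test for admissibility, modeled on facial reduction \cite{BW}.

\begin{theorem}\label{thm:adm}
A set $J\subset\BB$ is admissible if and only if, for every nonempty $P\subset J$, the system
\begin{equation}\label{eq:lp}
x\in W_J,\qquad b_j(x)=0,\quad a_j(x)\ge0\quad(j\in P),\qquad\sum_{j\in P}a_j(x)=1
\end{equation}
is solvable. At most $|J|$ of these systems have to be examined. If $J$ is admissible, then $G_J\in\Gamma_J$.
\end{theorem}
\begin{proof}
Let $v_k\in C_J$ and $\rho(v_k)\to0$. The tuples $(K_jv_k)_{j\in P}/\sum_{j\in P}a_j(v_k)$ are bounded and lie in the image of $W_J$ under $(K_j)_{j\in P}$. This image is closed, and a preimage of any cluster point solves \eqref{eq:lp}.

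Conversely, start with $P_1=J$. As long as $P_i\ne\emptyset$, let $x^i$ solve \eqref{eq:lp} for $P_i$ and put $P_{i+1}=\{j\in P_i:a_j(x^i)=0\}$. The sets decrease strictly, so this takes at most $|J|$ steps. If all steps succeed, then $v(t)=\sum_it^{2^i}x^i$ is a path $\bv$ with support $J$, where $\nu_j=2^i$ for $j\in P_i\setminus P_{i+1}$. Hence $J$ is admissible.

This path satisfies $b_j(v(t))=O(t^{2\nu_j})$. For $w\in V_J$, the tuple $(w,0,\dots,0)$ therefore belongs to $\bV$ and is annihilated by all $D_j$. Testing \eqref{eq:system} with it gives $\dual{L\eta^0}{w}=\dual hw$. Moreover, $0=D_{j,\nu_j}\boldsymbol\eta=r_jb_j(\eta^0)$, so $\eta^0\in V_J$. Thus $G(\bv)=G_J$.
\end{proof}

To decide whether $\Gamma_J$ has further elements, we use a formula of Lov\'asz \cite{Lov}; a complete proof is given in \cite[Sections~5--7]{RW}. Let $E_j$, $j\in J$, be nonzero subspaces of a Euclidean space. Then, for all $v$ outside a proper algebraic subset,
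\begin{equation}\label{eq:lovasz}
\dim\sum_{j\in J}(E_j\cap v^\perp)=\min_\Pi\sum_{P\in\Pi}\Big(\dim\sum_{j\in P}E_j-1\Big),
\end{equation}
where $\Pi$ runs over the partitions of $J$ into nonempty classes. For admissible $J$, let $\kappa_J(P)$ be the rank of $(K_j)_{j\in P}$ on $W_J$, and define the \emph{defect}
\[
\delta_J=\min_\Pi\sum_{P\in\Pi}\big(\kappa_J(P)-1\big)-\big(\dim W_J-\dim V_J\big),\qquad\delta_\emptyset=0.
\]

\begin{theorem}\label{thm:defect}
Let $J$ be admissible. The largest rank of an element of $\Gamma_J$ is $\dim V_J$, and the smallest is $\dim V_J-\delta_J$. If $\delta_J=0$, then $\Gamma_J=\{G_J\}$. Otherwise $\Gamma_J$ is an uncountable compact connected set.
\end{theorem}
\begin{proof}
The largest rank is given by Lemma~\ref{lem:limits}(a) and Theorem~\ref{thm:adm}. Let $E_j$ be the orthogonal complement of $W_J\cap\ker K_j$ in $W_J$. It is nonzero for $j\in J$, because $C_J\ne\emptyset$. For $v\in C_J$,
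\[
\ker R_v=\{w\in W_J:K_jw\in\R K_jv\ \forall j\in J\}=\bigcap_{j\in J}\big((W_J\cap\ker K_j)+\R v\big).
\]
The orthogonal complement of this space in $W_J$ is $\sum_j(E_j\cap v^\perp)$. By \eqref{eq:lovasz} and the lower semicontinuity of the rank,
\begin{equation}\label{eq:kernel}
\dim\ker R_v\ge\dim V_J-\delta_J\qquad\forall v\in C_J,
\end{equation}
with equality on a dense subset of $C_J$.

Choose $v_k\in C_J^{1/k}$ with equality in \eqref{eq:kernel}, and pass to a subsequence whose kernels converge. Lemma~\ref{lem:limits}(b) gives an element of $\Gamma_J$ of rank $\dim V_J-\delta_J$.

Now let $G=\lim G_{v_k}$ be any element of $\Gamma_J$, and assume without loss of generality that $\ker R_{v_k}\to U$. By Lemma~\ref{lem:limits}, $GL$ is the identity on $U$ and $U\subset\range G\subset V_J$. Together with \eqref{eq:kernel}, this proves the claim on the smallest rank.

If $\delta_J=0$, then $U=V_J$. The symmetric matrices $G$ and $G_J$ then agree on $LV_J$ and vanish on $V_J^\perp$. Since $\R^n=LV_J\oplus V_J^\perp$, they are equal. If $\delta_J>0$, the connected set $\Gamma_J$ has at least two points and is thus uncountable.
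\end{proof}

\begin{corollary}\label{cor:finite}
The following statements are equivalent:
\begin{itemize}
\item[(a)] every element of $\partial_BS(u)$ has the form $G_J$ with $J\subset\BB$;
\item[(b)] $\partial_BS(u)$ is at most countable;
\item[(c)] $\delta_J=0$ for every admissible $J$;
\item[(d)] $\partial_BS(u)=\{G_J:J\text{ admissible}\}$.
\end{itemize}
They hold if $d=1$. They also hold if $(K_j)_{j\in\Act}$ is surjective, and in that case \eqref{eq:old} is true.
\end{corollary}
\begin{proof}
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are clear. Proposition~\ref{prop:red} and Theorem~\ref{thm:defect} give (b)$\Rightarrow$(c)$\Rightarrow$(d). In both special cases $\dim W_J-\dim V_J=(d-1)|J|$, so the partition into singletons shows $\delta_J\le0$. Under surjectivity, \eqref{eq:lp} is always solvable.
\end{proof}

Condition (b) does not involve the slack variable. Hence, if (c) fails, \eqref{eq:old} cannot be repaired by fixing a different one. The next result describes the additional elements explicitly, for an important class of problems.

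\begin{theorem}\label{thm:closed}
Let $J$ be admissible and $a=(a_j)_{j\in J}$. If $a(V_J)=a(W_J)$, then
\[
\Gamma_J=\cl\{G[V_J,Q_v]:v\in C_J\},\qquad Q_v(w)=\min_{\omega\in W_J}\sum_{j\in J}\frac{|b_j(\omega)-a_j(w)\sigma_j(v)|^2}{a_j(v)},
\]
and each $G[V_J,Q_v]$ comes from a path of degree at most three. If all singletons in $\BB$ are admissible, the hypotheses hold for every $J\subset\BB$.
\end{theorem}
\begin{proof}
By assumption, $W_J=V_J\oplus\Xi$ for a subspace $\Xi$ on which $a$ vanishes. For $w\in V_J$ and $\omega\in\Xi$ we have $(R_v(w+\omega))_j=b_j(\omega)-a_j(w)\sigma_j(v)$. Thus $Q_v(w)=\min_{\omega\in\Xi}H_v(w+\omega)$. Since $(b_j)_{j\in J}$ is injective on $\Xi$, there is a constant $C$ such that
\begin{equation}\label{eq:omega}
|\omega|^2\le C\rho(v)\big(H_v(w+\omega)+|w|^2\big)\qquad\text{if }\rho(v)\le1.
\end{equation}

Fix $h$ and put $F(x)=2\dual hx-\dual{Lx}{x}$. By \eqref{eq:G}, the numbers $\dual h{G_vh}$ and $\dual h{G[V_J,Q_v]h}$ are the maxima over $(w,\omega)$ of
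\[
F(w+\omega)-H_v(w+\omega)\qquad\text{and}\qquad F(w)-H_v(w+\omega),
\]
respectively. Both maxima are nonnegative. At either maximizer, $w$ and $H_v(w+\omega)$ are therefore bounded independently of $v$, and \eqref{eq:omega} gives $\omega=O(\sqrt{\rho(v)})$. Hence $G_v-G[V_J,Q_v]\to0$ as $\rho(v)\to0$. This shows that $\Gamma_J$ is contained in the stated closure.

For the converse, write $v=x+\xi\in C_J$ with $x\in V_J$ and $\xi\in\Xi$. The path $v(t)=t^2x+t^3\xi$ satisfies $H_{v(t)}(w+t\omega)=H_v(w+\omega)$. So $Q_{v(t)}=Q_v$, and $G_{v(t)}\to G[V_J,Q_v]$.

Finally, if $\{j\}$ is admissible, \eqref{eq:lp} gives a vector $x$ with $K_jx=q_j$ and $K_ix=0$ for $i\in\Act\setminus\{j\}$. If this holds for all $j\in\BB$, then $a(V_J)=\R^J$ for every $J$, which implies both hypotheses.
\end{proof}

We close the section with counterexamples to both inclusions in \eqref{eq:old}. In each of them $\K$ is injective and the slack variable is unique.

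\begin{example}[Centered differences]
Consider a square grid with $M\times M$ interior nodes and zero boundary values, where $M\ge6$ is even. Label the nodes by integer pairs so that $\{-2,\dots,2\}^2$ is interior. Let $A$ be any symmetric positive definite matrix, for instance the five-point Laplacian, and let
\[
K_jv=\tfrac{M+1}{2}\,(v_{j+e_1}-v_{j-e_1},\ v_{j+e_2}-v_{j-e_2}).
\]
Since $M$ is even, $\K$ is injective. Let $y$ equal $1$ at the four nodes $(\pm1,\pm1)$ and $2$ at the five nodes $0,\pm2e_1,\pm2e_2$. At the other interior nodes, give it distinct values greater than $2$. Then $\Act=\{\pm e_1,\pm e_2\}$. Put $q_j=j$ on $\Act$, $q_j=K_jy/|K_jy|$ on $\II$, and $u=Ay+\K^*q$.

For $j\in\Act$, a suitable multiple $x$ of the indicator vector of the node $2j$ has $K_jx=q_j$ and $K_ix=0$ for the other $i\in\Act$. If $\tilde q$ is a slack variable, testing $\K^*(\tilde q-q)=0$ with $x$ gives $\dual{\tilde q_j}{q_j}=1$. Hence $q$ is unique, $\BB=\Act$, and all singletons are admissible.

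Let $\theta_j$ be $q_j$ rotated by $\pi/2$. Up to a common factor, the numbers $\dual{\theta_j}{K_jv}$ are the consecutive differences of $v$ around the square $(\pm1,\pm1)$. On $W_J$ they are thus subject to the single relation $\sum_{j\in J}\dual{\theta_j}{K_jv}=0$. For $J\ne\emptyset$, the minimization in Theorem~\ref{thm:closed} yields
\[
Q_v=\ell_\gamma^2,\qquad\ell_\gamma=\sum_{j\in J}\gamma_ja_j,\qquad\gamma_j=\dual{\theta_j}{\sigma_j(v)}\Big(\sum_{i\in J}a_i(v)\Big)^{-1/2}.
\]
The vectors $\gamma$ that occur are exactly those orthogonal to some vector with positive entries. Taking the closure, we find that $\partial_BS(u)$ consists of $G_\emptyset$ and the matrices
\[
G[V_J,\ell_\gamma^2]\quad\text{and}\quad G[V_J\cap\ker\ell_\gamma,0],\qquad \emptyset\ne J\subset\BB,\quad\min_{j\in J}\gamma_j\le0\le\max_{j\in J}\gamma_j.
\]
The forms $a_j$ are independent on $V_\BB$, so $G[V_\BB,\ell_\gamma^2]$ determines $\gamma\in\R^4$ up to sign. Thus $\partial_BS(u)$ is four-dimensional, whereas \eqref{eq:old} lists sixteen matrices.
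\end{example}

\begin{example}
Let $d=1$, $A=I$, $\K v=(v_1,v_2,v_1+v_2)$ and $u=(2,2)$. Then $y=0$, and $q=(1,1,1)$ is the only slack variable. The admissible sets are $\emptyset$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$. By Corollary~\ref{cor:finite}, $\partial_BS(u)$ consists of the four diagonal projections. The matrix $G_{\{1,2\}}$ projects onto $\{v_1+v_2=0\}$, so it does not even belong to $\partial S(u)$.
\end{example}

\section{Sharpness of the characterization}
We finally show that neither the exponential degree nor the semialgebraic complexity of the description in Theorem~\ref{thm:main} can be avoided. All instances constructed below have $d=2$, $A=I$ and an injective $\K$. We specify the blocks $K_j$ as pairs $(a_j,b_j)$ of scalar linear forms, and take $q_j=(1,0)$ and $u=\K^*q$. Then $y=0$ and $L=I$.

In each instance there are vectors $v_k\to0$ with $a_j(v_k)>0$ and $b_j(v_k)/a_j(v_k)\to0$ for all $j$. They solve \eqref{eq:vi} for the controls $v_k+\sum_jK_j^\top K_jv_k/|K_jv_k|\to u$. By Lemma~\ref{lem:ident}, $\Act_s=\emptyset$. So the slack variable is unique, and $\BB=\{1,\dots,m\}$ is admissible.

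\begin{proposition}\label{prop:degree}
For every $k\ge1$ there is an instance with $n=2k+1$ and $m=2k$ in which uncountably many elements of $\partial_BS(u)$ require paths of degree at least $(3/2)^{k-1}$.
\end{proposition}
\begin{proof}
Use the variables $x_1,\dots,x_{k+1},z_1,\dots,z_k$ and the blocks $(x_i\pm z_i,\,x_{i+1})$, $1\le i\le k$. The vectors $v$ with $x_i=t^i$ and $z=0$ have the property just described as $t\searrow0$, and they satisfy $\ker R_v=\R v$. By Lemma~\ref{lem:limits}(b), $\Gamma_\BB$ contains a matrix of rank one. It also contains $G_\BB$, whose range $V_\BB=\{x_2=\dots=x_{k+1}=0\}$ has dimension $k+1$. Since $\Gamma_\BB$ is connected, every neighborhood of $G_\BB$ contains uncountably many of its elements. Those close enough to $G_\BB$ have range $V_\BB$.

Let $G(\bv)$ have range $V_\BB$. No block vanishes on $V_\BB$, so the support of $\bv$ is $\BB$. Write $x_i,z_i$ for the coordinates of $v(t)$, fix $i\le k$, and put $\alpha^\pm=x_i\pm z_i>0$. By Lemma~\ref{lem:limits}(a), there are vectors $w(t)$ that tend to the $z_i$-th unit vector and for which $H_{v(t)}(w(t))$ is bounded. The two components $e^\pm$ of $R_{v(t)}w(t)$ belonging to $i$ satisfy, for small $t>0$,
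\[
|e^+-e^-|=|x_{i+1}|\Big(\frac{1+o(1)}{\alpha^+}+\frac{1+o(1)}{\alpha^-}\Big)\ge\frac{|x_{i+1}|}{x_i}.
\]
The Cauchy--Schwarz inequality gives
\[
H_{v(t)}(w(t))\ge\frac{|e^+-e^-|^2}{\alpha^++\alpha^-}\ge\frac{x_{i+1}^2}{2x_i^3}.
\]
The orders of vanishing at $t=0$ therefore satisfy $\ord x_{i+1}\ge\frac32\ord x_i$. Since $\ord x_1\ge1$ and $x_k$ is a nonzero polynomial, the claim follows.
\end{proof}

The next construction encodes products by parallelism constraints. This idea goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{Mne}; here it has to be carried out with slopes that tend to zero. For $Y\in\R^r$ and $n\ge r+2$, let $P_Y$ be the orthogonal projection of $\R^n$ onto the plane spanned by $e_1$ and $e_2+\sum_{\mu=1}^rY_\mu e_{\mu+2}$.

\begin{lemma}\label{lem:gadget}
Let $\ZZ\subset\R^{k\times k}$ be a subspace and let $\Lambda:\ZZ\to\R^r$ be linear, where $r\ge0$. There is an instance such that, for all $Y\in\R^r$,
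\[
P_Y\in\partial S(u)\iff P_Y\in\partial_BS(u)\iff Y\in\{\Lambda(ss^\top):|s|=1,\ ss^\top\in\ZZ\}.
\]
For rational data, the instance can be constructed in polynomial time.
\end{lemma}
\begin{proof}
Choose a linear isomorphism $c\mapsto(s(c),Z(c))$ from $\R^p$ onto $\R^k\times\ZZ$, and put $\tau(c)=\operatorname{tr}Z(c)$, $\Lambda_0=0$ and $Y_0=0$. The variables are $(x_1,x_2,z_1,\dots,z_r,z_0,\xi,\zeta)$ with $\xi,\zeta\in\R^p$. The blocks are
\begin{subequations}
\begin{align}
&(x_1,\ \xi_\iota),\quad(x_2,\ \zeta_\iota),\quad(x_1+x_2,\ \xi_\iota+\zeta_\iota),&&1\le\iota\le p,\label{eq:copy}\\
&\big(x_1+s_i(\zeta),\ s_l(\xi)+Z_{il}(\zeta)\big),&&1\le i,l\le k,\label{eq:prod}\\
&\big(x_1+z_\mu,\ \tau(\xi)+\Lambda_\mu Z(\zeta)\big),&&0\le\mu\le r,\label{eq:out}\\
&(2x_1-x_2,\ 0).\label{eq:cone}
\end{align}
\end{subequations}
The operator $\K$ is injective. The vectors $t(e_1+e_2)$, $t>0$, have $a_j>0$ and $b_j=0$ for all $j$, as required.

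All elements of $\partial_BS(u)$ lie in $\{0\preceq G\preceq I\}$, and orthogonal projections are extreme points of this set. This proves the first equivalence.

Suppose that $Y=\Lambda(\hat s\hat s^\top)$ with $|\hat s|=1$ and $\hat s\hat s^\top\in\ZZ$. For $\ep>0$, define $c$ by $s(c)=\ep\hat s$ and $Z(c)=\ep^2\hat s\hat s^\top$, and consider the plane
\[
U_\ep=\{\xi=x_1c,\ \ \zeta=x_2c,\ \ z_\mu=x_2Y_\mu\ (0\le\mu\le r)\}.
\]
On $U_\ep$, each $b_j$ is a constant multiple of $a_j$. In the four groups of blocks the constants are $c_\iota$, $\ep\hat s_l$, $\ep^2$ and $0$. Let $v_\ep\in U_\ep$ have $x_1=\ep$ and $x_2=\ep^2$. Then $v_\ep\in C_\BB$ for small $\ep$, and $\rho(v_\ep)\to0$. We have $U_\ep\subset\ker R_{v_\ep}$, and the blocks \eqref{eq:copy} and \eqref{eq:out} force equality. Since $U_\ep\to\range P_Y$, Lemma~\ref{lem:limits}(b) gives $P_Y\in\partial_BS(u)$.

Conversely, let $G_v\to P_Y$ along a sequence $v\in C_J$ with $\rho(v)\to0$; we omit the sequence index. No block vanishes on $\range P_Y$, so $J=\BB$. Put $t=x_1(v)$. By \eqref{eq:copy} and \eqref{eq:cone}, $0<x_2(v)<2t$. From $R_vv=0$ we get $G_vv=v$, and hence $|v-P_Yv|=o(|v|)$. As $x_1,x_2$ are coordinates on $\range P_Y$ and $z_0$ vanishes there,
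\[
|v|=O(t),\qquad z_0(v)=o(t).
\]
Let $c=\xi(v)/t$. Its entries are slopes, so $c\to0$. The $z_0$-th unit vector $e$ is not in $\range P_Y$, and Lemma~\ref{lem:limits}(a) yields
\begin{equation}\label{eq:tau}
H_v(e)=\frac{\tau(\xi(v))^2}{(t+z_0(v))^3}=(1+o(1))\frac{\tau(c)^2}{t}\to\infty.
\end{equation}

The same lemma provides vectors $w^1\to e_1$ and $w^2\to e_2+\sum_{\mu=1}^r Y_\mu e_{\mu+2}$ with $H_v(w^i)\to0$. After taking linear combinations, we may assume that their $(x_1,x_2)$-coordinates are exactly $(1,0)$ and $(0,1)$. Since $a_j(v)=O(t)$, we have $|R_vw^i|^2=o(t)$. Writing $\equiv$ for equality up to $o(\sqrt t)$, this means
\[
b_j(w^i)\equiv\sigma_j(v)\,a_j(w^i)\qquad\text{for all }j\text{ and }i=1,2.
\]
We evaluate this relation on each group of blocks.

The first two families in \eqref{eq:copy} give $\xi(w^1)\equiv c$, $\xi(w^2)\equiv0$ and $\zeta(w^1)\equiv0$. The third gives $\xi(w^1)+\zeta(w^1)\equiv\xi(w^2)+\zeta(w^2)$, and so $\zeta(w^2)\equiv c$. A block \eqref{eq:prod} with slope $\sigma$ now gives $s_l(c)\equiv\sigma$ and $Z_{il}(c)\equiv\sigma s_i(c)$. Hence
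\begin{equation}\label{eq:rankone}
Z(c)\equiv s(c)s(c)^\top.
\end{equation}
A block \eqref{eq:out} with slope $\sigma$ gives
\begin{equation}\label{eq:Y}
\tau(c)\equiv\sigma(1+o(1)),\qquad\Lambda_\mu Z(c)\equiv\sigma(Y_\mu+o(1)).
\end{equation}

By \eqref{eq:tau}, errors of order $o(\sqrt t)$ are $o(|\tau(c)|)$. Taking the trace in \eqref{eq:rankone}, we obtain $|s(c)|^2/\tau(c)\to1$. Along a subsequence, $s(c)/|s(c)|$ converges to a unit vector $\hat s$. Then $Z(c)/\tau(c)\to\hat s\hat s^\top$, so $\hat s\hat s^\top\in\ZZ$. Dividing \eqref{eq:Y} by $\tau(c)$ gives $\Lambda(\hat s\hat s^\top)=Y$.
\end{proof}

Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

\begin{theorem}\label{thm:universal}
\leavevmode
\begin{itemize}
\item[(a)] For every compact semialgebraic set $X\subset\R^r$ there is an instance of \eqref{eq:vi} with
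\[
X=\{Y:P_Y\in\partial_BS(u)\}=\{Y:P_Y\in\partial S(u)\}.
\]
\item[(b)] Given rational $A$, $\K$, $u$ and $G$, it is $\exists\R$-complete to decide whether $G\in\partial_BS(u)$. The same holds for $G\in\partial S(u)$.
\end{itemize}
In (a), and for the hardness in (b), one can take $d=2$, $A=I$, $\K$ injective and the slack variable unique.
\end{theorem}
\begin{proof}
Consider a system of equations of degree at most two in a vector $x$, and a radius $R>0$. Homogenize the system by $x=s'/s_0$, and add the equation $|s'|^2+s_*^2=R^2s_0^2$. With $s=(s_0,s',s_*)$, the resulting equations say that $ss^\top$ lies in a certain subspace $\ZZ$. Unit solutions have $s_0^2=1/(1+R^2)$. Thus $x=(1+R^2)s_0s'$ is linear in $ss^\top$, and it ranges exactly over the solutions of the original system with $|x|\le R$.

(a) By the finiteness theorem \cite[Theorem~2.7.2]{BCR}, $X$ is a finite union of sets $\{Y:f_{il}(Y)\ge0\ \forall l\}$ with finitely many polynomials $f_{il}$. It is therefore the projection of the compact set of all $(Y,g)$ with
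\[
g_{il}^4=f_{il}(Y)^2\quad\forall i,l,\qquad\prod_i\sum_l\big(g_{il}^2-f_{il}(Y)\big)^2=0.
\]
New variables for intermediate products make these equations quadratic and preserve compactness. Take $R$ large, let $\Lambda$ extract $Y$, and apply Lemma~\ref{lem:gadget}.

(b) Deciding whether quadratic equations have a common solution in the unit ball is $\exists\R$-complete \cite[Lemma~3.9]{Sch}. Lemma~\ref{lem:gadget}, with $R=1$ and $r=0$, reduces this problem to either membership problem for $G=\operatorname{diag}(1,1,0,\dots,0)$.

For the upper bound, consider the statement that $u'$ is strictly complementary and $G'=S'(u')$. It has an existential description of polynomial length, given by \eqref{eq:slack}, the strict inequalities on the active indices, and the Lagrange conditions of Lemma~\ref{lem:diff} for each column of $G'$. By Proposition~\ref{prop:red}, $G\in\partial_BS(u)$ if and only if, for all sufficiently small $\ep>0$, such a pair $(u',G')$ exists within distance $\ep$ of $(u,G)$. For $\partial S(u)$, Carath\'eodory's theorem gives the same condition with $n^2+1$ points $u'$ and a convex combination of their derivatives. Sentences of the form ``for all sufficiently small $\ep>0$ there exists $x$ with $\phi(\ep,x)$'', where $\phi$ is quantifier-free with integer coefficients, can be decided in $\exists\R$. This is the elimination of the infinitesimal quantifier due to B\"urgisser and Cucker \cite{BC}.
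\end{proof}

\section{Conclusions}
We have characterized the Bouligand subdifferential and the Clarke Jacobian of the solution mapping of a discrete total variation VI without any qualification condition. Splittings of the biactive set account for the whole Bouligand subdifferential exactly when all defects $\delta_J$ vanish. Otherwise, the rotation of the dual variables creates a continuum of further elements, and this happens for a standard discretization. Cubic paths generate a dense subset when all splittings are admissible. In general, the required degree lies between $2^{\Omega(n)}$ and $(mn)^{O(n)}$ in the worst case, and membership cannot be tested in polynomial time unless $\mathrm P=\exists\R$.

\end{document}
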